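\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumitem,geometry,hyperref}

\newcommand{\ba}{\bm{a}}\newcommand{\bb}{\bm{b}}\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}\newcommand{\bz}{\bm{z}}\newcommand{\bg}{\bm{g}}\newcommand{\bff}{\bm{f}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}\newcommand{\bM}{\bm{M}}\newcommand{\bN}{\bm{N}}\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}\newcommand{\bS}{\bm{S}}\newcommand{\bU}{\bm{U}}\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\bDelta}{\bm{\Delta}}\newcommand{\bSigma}{\bm{\Sigma}}\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\Xs}{\bm{X}_{\star}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cC}{\mathcal{C}}
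\newcommand{\ta}{\widetilde{\bm{a}}}\newcommand{\tb}{\widetilde{\bm{b}}}
\newcommand{\oa}{\bar{\bm{a}}}\newcommand{\ob}{\bar{\bm{b}}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}\newcommand{\one}{\mathbf{1}}
\newcommand{\fro}{\mathsf{F}}\newcommand{\op}{\mathsf{op}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\poly}{poly}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Distribution-Free Low-Rank Matrix Recovery with Scaled Subgradient Methods: Nearly Linear Sample Size for Every Product Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
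\maketitle

\begin{abstract}
Efficient algorithms that recover an $n\times n$ matrix of rank $r$ to high accuracy from far fewer than $n^2$ measurements rely on a well-behaved design: a restricted isometry property, moment bounds, or uniformly sampled entries. We show that for rank-one measurements $\ba^{\top}\Xs\bb$, the independence of $\ba$ and $\bb$ is enough. Their two distributions may be unknown, heavy-tailed, discrete or degenerate, and $\Xs$ may be any matrix of rank $r$. We give a polynomial-time scaled subgradient method that starts from zero, uses $n\cdot\poly(r,1/\delta,\log(n/\epsilon))$ measurements, and returns a rank-$r$ matrix that predicts a new measurement to accuracy $\epsilon$ with probability $1-\delta$. Any fixed fraction below one half of the measurements may carry outliers drawn, independently of the design, from an unknown law. If the design identifies $\Xs$, then the matrix itself is recovered. The conditioning of the design enters only through a logarithm, and that of $\Xs$ does not enter at all. The method uses the residuals to trim the design and rebuild its preconditioners. The analysis rests on a structure theorem for low-rank bilinear forms, which takes the place of the restricted isometry property.
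\end{abstract}

\section{Introduction}

A basic task in signal processing and machine learning is to estimate a rank-$r$ matrix $\Xs\in\RR^{n\times n}$ from rank-one measurements
\begin{align}
y_i\approx\ba_i^{\top}\Xs\bb_i,\qquad 1\le i\le m, \label{eq:intro}
\end{align}
some of which are grossly wrong. Gaussian vectors give bilinear sensing \cite{CZ15}, standard basis vectors give matrix completion \cite{CR09}, and feature vectors of users and items give inductive matrix completion \cite{JD13,XJZ13}. The reason to exploit low rank is that $m$ can then be close to $nr$, where ordinary regression needs $n^2$.

Tong, Ma and Chi \cite{TMC21} singled out two obstacles to fast recovery: heavy tails in the measurements, and the condition number $\kappa$ of $\Xs$. Their scaled subgradient method (\texttt{ScaledSM}) minimizes the sum of absolute residuals in $O(\chi^2\log\frac1\epsilon)$ iterations, once it is started within distance of order $\sigma_r(\Xs)/\chi$ of the truth. Here $\chi$ is the ratio of the two constants in a mixed-norm restricted isometry property (RIP). This removes $\kappa$ completely, while the first obstacle survives in $\chi$. For general designs it takes two forms.
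\begin{itemize}
\item The ratio $\chi$ can be enormous or infinite. It is infinite for matrix completion as soon as one entry is unobserved, and nothing bounds it for correlated or heavy-tailed features.
\item Whitening the design is no cure. Let $\ba=\be_I+\nu\bg$, where $I$ is a uniform index, $\bg$ is standard Gaussian and $\nu$ is tiny. Let $\bb$ be an independent copy and $\Xs=\be_1\be_1^{\top}$. The design is already isotropic. Yet nearly all the energy of $\ba^{\top}\Xs\bb$ lies on an event of probability $n^{-2}$, which a sample of nearly linear size misses. A typical measurement has size $\nu^2$, far below what the norm of $\Xs$ suggests.
\end{itemize}
The goal of this paper is to remove the first obstacle as well. We ask whether nearly linearly many measurements suffice for efficient recovery, \emph{whatever the distributions of $\ba$ and $\bb$ may be}.

\subsection{Main contributions}

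We answer this question affirmatively when $\ba$ and $\bb$ are independent. In this generality a part of $\Xs$ may never be measured, so the attainable goal is to predict all but a small fraction of future measurements. Our trimmed scaled subgradient method (\texttt{TrimmedSM}) takes projected steps along
\begin{align}
-\bSigma_1^{-1}\bS\,\bSigma_2^{-1}. \label{eq:direction}
\end{align}
Here $\bS$ is a subgradient of the absolute residuals over the measurements with $\ba_i\in\cK_1$ and $\bb_i\in\cK_2$, and $\bSigma_1,\bSigma_2$ estimate the second moments of the design on these two sets. The sets shrink slowly, and the residuals decide what is removed. Our results are as follows.
\begin{itemize}
\item For every pair of distributions and every rank-$r$ matrix, \texttt{TrimmedSM} reaches accuracy $\epsilon$ on a $1-\delta$ fraction of the design from $n\cdot\poly(r,1/\delta,\log(n/\epsilon))$ measurements in polynomial time (Theorem~\ref{thm:main}). It needs no warm start, and it tolerates any fixed rate $p_s<1/2$ of outliers that are independent of the design.
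\item For every design with a small-ball bound, and in particular whenever $\ba$ and $\bb$ have densities, the method recovers $\Xs$ in Frobenius norm (Corollary~\ref{cor:full}). Its sample size and iteration count are polylogarithmic in the conditioning of the design and free of $\kappa$. For integer data the predictions are exact (Corollary~\ref{cor:exact}).
\end{itemize}
We know of no earlier polynomial-time method that attains such accuracy for all product designs with $o(n^2)$ measurements, even for $r=1$ and no noise. Table~\ref{tab:compare} compares the assumptions. Our polynomial has a very large degree, and for well-behaved designs the earlier bounds are much sharper. The contribution is that the linear dependence on $n$ needs no such design.

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c}
\hline
Algorithms & design & matrix & measurements\\
\hline\hline
\texttt{ScaledSM} \cite{TMC21} & mixed-norm RIP & warm start & enough for RIP\\
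nuclear norm \cite{CZ15} & sub-Gaussian entries & any & $nr$\\
nuclear norm \cite{XJZ13} & incoherent features & incoherent & $nr$\\
partial completion \cite{KLLST23} & uniform basis vectors & any & $n^{1+o(1)}r$\\
regression on $\ba\bb^{\top}$ & any & any & at least $n^2$\\
\hline
\texttt{TrimmedSM} (this paper) & any independent $\ba,\bb$ & any & $n\poly(r)$\\
\hline
\end{tabular}
\caption{Assumptions of efficient high-accuracy methods. Logarithmic factors are omitted and $\delta,p_s$ are constants. The last three rows predict most of the measurements, and the first three recover the whole matrix.}
\label{tab:compare}
\end{table}

\subsection{Related work}

\paragraph{Subgradient methods and preconditioning.} Local linear convergence of subgradient methods under mixed-norm RIP was established in \cite{CCD21,LZSV20} and made independent of $\kappa$ in \cite{TMC21}. Later work treats small initialization \cite{MF23}, overparameterization \cite{DJL25}, and the optimal dependence on the rank for scaled gradient descent \cite{LH26}. All of these assume a well-conditioned loss or a Gaussian design. Their preconditioners, when present, are built from the factors of the iterate. Ours are built from the design and have the Kronecker form used in \cite{MG15}.

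\paragraph{Weaker assumptions on the design.} Recent results cover quadratic sampling with independent entries having slightly more than four moments \cite{HL26}, and optimization landscapes for rank-one measurements beyond RIP \cite{McR26}. Generalization bounds for inductive matrix completion hold for arbitrary sampling \cite{LALK21}, but they are polynomial in $1/\epsilon$. Leverage-based sampling \cite{CBSW15} and row weighting \cite{WZZ14} were proposed for coherent matrices.

\paragraph{Partial matrix completion.} The closest work is that of Kelner, Li, Liu, Sidford and Tian \cite{KLLST23}, who complete $99\%$ of the rows and columns of any low-rank matrix from uniformly sampled entries. From them we take the goal of partial recovery, the plan of dropping a little mass at each scale, and the observation that unseen large errors are confined to a small corner. Two features of entry sampling are lost in \eqref{eq:intro}. First, a vector $\ba_i$ is in general seen only once, so its own error cannot be estimated. Second, zeroing some rows of a matrix leaves a matrix, but restricting a linear function to a subset does not leave a linear function. Proposition~\ref{prop:structure} overcomes both difficulties.

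\paragraph{Outlier removal and filtering.} Alternating between whitening and trimming, with a determinant as potential, goes back to \cite{BFKV98,DV04}. Related transforms give robust linear regression under very weak assumptions \cite{DPT21}, which here would involve $n^2$ unknowns. Our trimming by residuals is a spectral filter in the sense of \cite{DKK16}, scored by a matrix power in the manner of \cite{DHL19,DKPP22}. We also use bases of maximal volume \cite{AK08}, pseudoskeleton approximation \cite{GTZ97}, and an exchangeability argument for leverage scores \cite{CLM15}.

\subsection{Paper organization and notation}

Section~\ref{sec:formulation} states the model and the algorithm. Section~\ref{sec:theory} gives the guarantees and applies them to several designs. Section~\ref{sec:discussion} lists open questions. All proofs are in the appendix.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_{\op}$, $\|\cdot\|_{\fro}$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix. For $\bM\succeq0$, let $\|\bM\|_{\ell}=(\tr\bM^{\ell})^{1/\ell}$. The pseudo-inverse of $\bM$ is $\bM^{\dagger}$. The capped absolute value
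\[
\psi(x)\coloneqq\min\{|x|,1\}
\]
is even and subadditive, so $|\psi(x+x')-\psi(x')|\le\psi(x)\le|x|$.

\section{Problem Formulation and Algorithms}\label{sec:formulation}

\subsection{Problem formulation}

Let $\Xs\in\RR^{n\times n}$ have rank at most $r$, where $1\le r\le n$. Rectangular matrices are covered by padding with zeros. We observe i.i.d.\ copies of $(\ba,\bb,y)$ with
\begin{align}
y=\ba^{\top}\Xs\bb+w+s. \label{eq:model}
\end{align}
The vectors $\ba,\bb$ and the outlier $s$ are mutually independent, and their laws are arbitrary and unknown, except that $\PP(s\neq0)\le p_s<1/2$. We set $\gamma\coloneqq1-2p_s$. The noise $w$ may depend on $(\ba,\bb,s)$ and obeys $|w|\le\sigma_w$.

Fix $\epsilon,\delta\in(0,1/2]$. Besides $r$ and $p_s$, the algorithm is given crude positive bounds $R_1,R_2,D$ with
\begin{align}
\PP(\|\ba\|>R_1)\le\delta/8,\qquad\PP(\|\bb\|>R_2)\le\delta/8,\qquad R_1R_2\|\Xs\|_{\op}\le D. \label{eq:crude}
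\end{align}
Such numbers always exist. They only set the unit of accuracy, so overestimating them costs a logarithm. Dividing $\ba,\bb,y$ by $R_1,R_2,D$, we assume $R_1=R_2=D=1$ in the algorithm and its analysis.

\subsection{Trimmed scaled subgradient method}\label{sec:algorithm}

\paragraph{Parameters.} Let
\[
T\coloneqq\Big\lceil\log_2\frac{4}{\delta\epsilon}\Big\rceil,\qquad\ell\coloneqq\Big\lceil\log_2\frac{4n}{\gamma\delta\epsilon}\Big\rceil.
\]
Let $\alpha=2^{-L}$ be the largest power of two with
\begin{align}
\alpha\le c_0\gamma\delta/(r\ell^5), \label{eq:alpha}
\end{align}
where $c_0>0$ is a small absolute constant. Put $\theta\coloneqq\alpha^{30}$, $\rho\coloneqq\alpha^{15}$ and $N\coloneqq n\alpha^{-62}$. The symbol $\hE$ denotes an average over a fresh batch of $N$ measurements.

The algorithm maintains sets $\cK_1,\cK_2\subset\RR^n$ and preconditioners $\bSigma_1,\bSigma_2$. With their current values, we write
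\[
\oa\coloneqq\ba\one\{\ba\in\cK_1\},\quad\ob\coloneqq\bb\one\{\bb\in\cK_2\},\quad\ta\coloneqq\bSigma_1^{-1/2}\oa,\quad\tb\coloneqq\bSigma_2^{-1/2}\ob,
\]
and $\one_{\cK}\coloneqq\one\{\ba\in\cK_1,\bb\in\cK_2\}$. To \emph{trim} a set is to remove the vectors that fail a stated test. A set is stored as its list of tests. Each operation described for $(\ba,\cK_1,\bSigma_1)$ is performed at the same time for $(\bb,\cK_2,\bSigma_2)$, with all matrices transposed.

Initially $\bX_0=\bm0$ and $\cK_1=\cK_2$ is the unit ball. Stage $t=0,\dots,T-1$ uses the scale, norm bound and ridge
\[
\sigma\coloneqq2^{-t}/\theta,\qquad G_t\coloneqq\alpha^{-18t},\qquad\tau\coloneqq(2^{t+1}G_t)^{-2},
\]
and the scaled residual $e\coloneqq(y-\ba^{\top}\bX_t\bb)/\sigma$. It has four steps.

\paragraph{Step 1: learn the preconditioners.} Compute the background level $\widehat\beta\coloneqq\hE[\one_{\cK}\psi(e)]/\hE[\one_{\cK}]$ and set $\bSigma_1\coloneqq2\bI$. Then perform $200rTL$ rounds of the following.
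\begin{enumerate}[label=(\alph*)]
\item Trim $\cK_1$ by the test $\|\ta\|^2\le n/\alpha$.
\item Repeat $30\ell L$ times: compute $\widehat{\bM}\coloneqq\hE[\one_{\cK}(\psi(e)-\widehat\beta)\,\ta\ta^{\top}]+8\theta\bI$, and trim $\cK_1$ by the test
\[
\ta^{\top}\widehat{\bM}^{\ell-1}\ta\le\tr(\widehat{\bM}^{\ell-1})/\alpha.
\]
\item Replace $\bSigma_1$ by $\hE[\oa\oa^{\top}]+\theta\bSigma_1+\tau\bI$.
\end{enumerate}
After the last round, perform (a) once more.

\paragraph{Step 2: take scaled subgradient steps.} Let $\mathcal P$ be the Euclidean projection onto $\{\|\bZ\|_*\le\rho\}$, and let $\eta\coloneqq\rho\theta$. From $\bZ_0=\bm0$, iterate
\begin{align}
\bZ_{j+1}\coloneqq\mathcal P\Big(\bZ_j-\eta\,\hE\big[\sign(\ta^{\top}\bZ_j\tb-e)\,\ta\tb^{\top}\big]\Big),\qquad0\le j<\theta^{-2}. \label{eq:update}
\end{align}
In the original coordinates this moves along \eqref{eq:direction}. Let $\bZ$ be the average of the $\bZ_j$ with $0\le j<\theta^{-2}$, and set $\bY\coloneqq\bX_t+\sigma\bSigma_1^{-1/2}\bZ\bSigma_2^{-1/2}$.

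\paragraph{Step 3: restore the rank.} Draw $q\coloneqq\alpha^{-3}$ fresh measurements, and let $\bA\coloneqq[\oa_1,\dots,\oa_q]$ and $\bB\coloneqq[\ob_1,\dots,\ob_q]$. Let $\bC_+$ be obtained from $\bC\coloneqq\bA^{\top}\bY\bB$ by zeroing the singular values that are at most $\sigma\theta/200$. Set
\[
\bX_{t+1}\coloneqq\bY\bB\,\bC_+^{\dagger}\bA^{\top}\bY,
\]
and trim $\cK_1$ by the test $\|\bX_{t+1}^{\top}\ba\|\le G_{t+1}$.

\paragraph{Step 4: discard the vectors harmed by Step 3.} The function $H(\ba,\bb)\coloneqq\psi(\ba^{\top}(\bY-\bX_{t+1})\bb/\sigma)$ is known. For $\nu=1,\frac12,\frac14,\dots,\frac\theta2$ in turn, draw a fresh batch and trim $\cK_1$ by the test
\[
\widehat H(\ba)\coloneqq\frac1N\sum_{i=1}^NH(\ba,\ob_i)\le\frac{2\nu}{\alpha}.
\]

The output is $\bX_T$.

\begin{remark}[Role of the residuals]
In the example of the introduction, consider a scale between $\nu^2$ and $\nu$. The vectors with $I=1$ produce most of the large errors, so $\widehat{\bM}$ has a large eigenvalue in the direction $\be_1$, and (b) removes them. Then (c) finds almost no energy left in that direction and magnifies it, which makes $\Xs$ small in the new coordinates. No rule that looks only at the design could have chosen this coordinate over the others.
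\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

We first isolate the geometric property that replaces RIP, then state the main theorem, and finally specialize it.

\subsection{A geometric property}

RIP asks that the design treat all low-rank matrices alike. The following property concerns a single matrix, namely the current error, and it is enforced by Step~1 instead of being assumed. It says that no relevant linear function of $\ba$, or of $\bb$, is concentrated where the error is large.

\begin{definition}[Diffuse error]\label{def:diffuse}
Let $\ba,\bb$ be independent random vectors in the unit ball, $\lambda>0$ and $\tau\in(0,1]$. A matrix $\bDelta$ is $(\lambda,\tau)$-diffuse if
\begin{align}
\EE\big[\psi(\ba^{\top}\bDelta\bb)(\bu^{\top}\ba)^2\big]&\le\frac\lambda2\Big(\EE(\bu^{\top}\ba)^2+\tau\|\bu\|^2\Big)\quad\text{for all $\bu$ in the column space of $\bDelta$},\label{eq:diffuse1}\\
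\sqrt\tau\,\|\bDelta\bb\|&\le\lambda\quad\text{almost surely},\label{eq:diffuse2}
\end{align}
and both conditions also hold with $(\ba,\bb,\bDelta)$ replaced by $(\bb,\ba,\bDelta^{\top})$.
\end{definition}

A diffuse error can still have a huge mean square. The next result shows that, outside a very rare event, it is close to a bilinear form of small norm. Its proof is in Appendix~\ref{app:structure}.

\begin{proposition}[Structure of diffuse errors]\label{prop:structure}
Let $\bDelta$ be $(\lambda,\tau)$-diffuse and of rank $k$, and let $h>0$. There are $\bP,\bQ\in\RR^{n\times k}$, a matrix $\bN_{\circ}\in\RR^{k\times k}$ with $\|\bN_{\circ}\|_{\op}\le h$, and an event $\cC$ determined by $(\ba,\bb)$, such that
\begin{gather*}
\EE\|\bP^{\top}\ba\|^2+\tau\|\bP\|_{\fro}^2\le4k,\qquad\EE\|\bQ^{\top}\bb\|^2+\tau\|\bQ\|_{\fro}^2\le4k,\qquad\PP(\cC)\le k^2\lambda^2,\\
\EE\Big[\big|\ba^{\top}(\bDelta-\bP\bN_{\circ}\bQ^{\top})\bb\big|\,\one_{\cC^c}\Big]\le\frac{k^2\lambda^2}{h}+4k^2\lambda^{3/2}.
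\end{gather*}
\end{proposition}

The bounds are free of $n$ and superlinear in $\lambda$. Step~1 turns a capped error of size $\theta$ into a diffuse one with $\lambda$ proportional to $\theta$. For small $\theta$, fitting the bilinear part therefore leaves an error far below $\theta$. This is the source of linear convergence.

\subsection{Main results}

\begin{theorem}[Recovery under every product design]\label{thm:main}
There is an absolute constant $C$ for which the following holds. Consider the model \eqref{eq:model} with any matrix $\Xs$ of rank at most $r$, any laws of $\ba$ and $\bb$, and the bounds \eqref{eq:crude}. Let
\[
\Lambda\coloneqq\bigg(\frac{r}{(1-2p_s)\,\delta}\,\log\frac{4n}{(1-2p_s)\,\delta\epsilon}\bigg)^{C},
\]
and suppose that $\sigma_w\le\epsilon D/\Lambda$. Then \texttt{TrimmedSM} uses at most $n\Lambda$ measurements, in at most $\Lambda$ batches. With probability at least $1-\delta$, its output $\widehat{\bX}$ has rank at most $r$ and satisfies
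\begin{align}
\PP_{\ba,\bb}\Big(\big|\ba^{\top}(\widehat{\bX}-\Xs)\bb\big|>\epsilon D\Big)\le\delta. \label{eq:main}
\end{align}
It performs $\poly(n,\Lambda)$ arithmetic operations and singular value decompositions.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For fixed $\delta$ and $p_s$, the sample size is $n^{1+o(1)}$ whenever $r$ and $\log(1/\epsilon)$ are $n^{o(1)}$. The exponent of $n$ is optimal, since even Gaussian designs need order $nr$ measurements. The exceptional set in \eqref{eq:main} cannot be avoided, because a coordinate that is nonzero with probability much less than $1/m$ is never observed.

\begin{remark}[Size of the polynomial]
The proof gives $m\le n\alpha^{-123}$ and allows $\sigma_w\le\alpha^{11}\epsilon D$, with $\alpha$ as in \eqref{eq:alpha}. We made every small quantity a power of $\alpha$ so that the argument is easy to check. These values are not meant for use in practice.
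\end{remark}

\subsection{Case studies}

\paragraph{Recovering the whole matrix.} Say that the design has \emph{small-ball level} $\varsigma\in(0,1]$ if
\begin{align}
\PP\big(|\ba^{\top}\bM\bb|>\varsigma R_1R_2\|\bM\|_{\fro}\big)>\delta\quad\text{for all $\bM\ne\bm0$ of rank at most $2r$}. \label{eq:smallball}
\end{align}
The number $1/\varsigma$ is a condition number of the design that involves no moments.

\begin{corollary}\label{cor:full}
Under \eqref{eq:smallball}, apply Theorem~\ref{thm:main} with $\varsigma\epsilon$ in place of $\epsilon$. Then, with probability at least $1-\delta$,
\[
\|\widehat{\bX}-\Xs\|_{\fro}\le\epsilon D/(R_1R_2).
\]
If neither $\ba$ nor $\bb$ puts mass on a hyperplane through the origin, then \eqref{eq:smallball} holds for some $\varsigma>0$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:corollaries}. \end{proof}

The sample size and the number of iterations are polylogarithmic in $1/\varsigma$. Thus a design with condition number $\exp(n^{o(1)})$ still needs only $n^{1+o(1)}$ measurements.

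\paragraph{Exact prediction.} For discrete data the accuracy parameter disappears.

\begin{corollary}\label{cor:exact}
Suppose that $w=0$ and that the entries of $\ba,\bb,\Xs$ are integers of absolute value at most $2^B$. Then $n\cdot\poly(r,B,\log n,1/\delta,1/\gamma)$ measurements suffice to find, with probability at least $1-\delta$, a matrix $\widehat{\bX}$ such that $\ba^{\top}\widehat{\bX}\bb$ rounds to $\ba^{\top}\Xs\bb$ for all but a $\delta$ fraction of the design.
\end{corollary}
\begin{proof} See Appendix~\ref{app:corollaries}. \end{proof}

Since the two laws are unrestricted, the following models need no further verification.
\begin{itemize}
\item \emph{Inductive matrix completion.} A row and a column are drawn independently from any two distributions, and $\ba,\bb$ are their feature vectors. Neither the features nor the matrix need be incoherent. Basis vectors as features give matrix completion under any product sampling law.
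\item \emph{Two-tower teacher networks.} The label is $\phi_1(x_1)^{\top}\Xs\phi_2(x_2)$ for independent inputs $x_1,x_2$ and fixed encoders $\phi_1,\phi_2$ of width $n$. The low-rank layer is learned from a number of examples nearly linear in the width, whatever the encoders are.
\item \emph{Tensors.} Let a tensor of order $2d$, side $n$ and CP rank $r$ be measured against $\ba_1\otimes\dots\otimes\ba_{2d}$, where the first $d$ factors are independent of the last $d$. Its square unfolding has rank at most $r$, so Theorem~\ref{thm:main} applies with $n^d$ in place of $n$.
\end{itemize}

\section{Discussions}\label{sec:discussion}

We have shown that efficient low-rank recovery from nearly linearly many rank-one measurements needs no regularity of the two design vectors beyond their independence. Several questions remain. The polynomial $\Lambda$ should be far smaller, and we do not know whether the sample size must grow with $\log(1/\epsilon)$. Our outliers are independent of the design, whereas \cite{TMC21} allows arbitrary outlier values for well-conditioned designs. Step~1 uses this independence to subtract a constant background. Finally, the independence of $\ba$ and $\bb$ is essential to Proposition~\ref{prop:structure}, so quadratic sampling with $\ba=\bb$ drawn from an arbitrary law remains open.

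\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:outlier}
Let $\PP(\xi\ne0)\le p_s$, and define $\varphi(x)\coloneqq\EE[\psi(x+\xi)-\psi(\xi)]$ and $g(x)\coloneqq\EE[|x-\xi|-|\xi|]$. Then $\gamma\psi(x)\le\varphi(x)\le\psi(x)$ and $\gamma|x|\le g(x)\le|x|$, and $g$ is $1$-Lipschitz.
\end{lemma}
\begin{proof}
The integrand of $\varphi$ equals $\psi(x)$ when $\xi=0$, and it always lies in $[-\psi(x),\psi(x)]$. The same holds for $g$ with $|x|$ in place of $\psi(x)$, and its integrand is $1$-Lipschitz in $x$.
\end{proof}

\begin{lemma}\label{lem:trace}
If $0\preceq\bM\preceq\bW$ and $\ell\ge2$ is an integer, then $\tr(\bM^{\ell})\le\tr(\bM\bW^{\ell-1})$.
\end{lemma}
\begin{proof}
Let $(\lambda_i,\bv_i)$ be orthonormal eigenpairs of $\bM$. Jensen's inequality gives $\bv_i^{\top}\bW^{\ell-1}\bv_i\ge(\bv_i^{\top}\bW\bv_i)^{\ell-1}\ge\lambda_i^{\ell-1}$. Multiply by $\lambda_i$ and sum over $i$.
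\end{proof}

\begin{lemma}[cf.~\cite{CLM15}]\label{lem:exchange}
Let $\bg_0,\dots,\bg_q$ be i.i.d.\ vectors in a subspace of dimension at most $r$. With probability at least $1-2r/q$, there is $\bp\in\RR^q$ with $\|\bp\|\le1$ and $\bg_0=\sum_{i=1}^qp_i\bg_i$.
\end{lemma}
\begin{proof}
Let $\bm\Pi$ be the orthogonal projection onto the row space of $[\bg_0,\dots,\bg_q]$, and let $\pi\coloneqq\bm\Pi_{0,0}$. Since $\tr\bm\Pi\le r$, symmetry gives $\EE\pi\le r/q$, so $\PP(\pi>1/2)\le2r/q$. The vector $(\bI-\bm\Pi)\be_0$ lies in the kernel of $[\bg_0,\dots,\bg_q]$. Its zeroth coordinate and its squared norm both equal $1-\pi$. If $\pi\le1/2$, solving this linear relation for $\bg_0$ gives $\|\bp\|^2=\pi/(1-\pi)\le1$.
\end{proof}

\begin{lemma}[{\cite[Theorem 1.6]{Tro12}}]\label{lem:bernstein}
Let $\bW_1,\dots,\bW_N$ be i.i.d.\ centered $n\times n$ matrices with $\|\bW_i\|_{\op}\le R$, and let $v\ge\max\{\|\EE\bW_1\bW_1^{\top}\|_{\op},\|\EE\bW_1^{\top}\bW_1\|_{\op}\}$. Then for every $x>0$,
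\[
\PP\Big(\Big\|\frac1N\sum_i\bW_i\Big\|_{\op}\ge x\Big)\le2n\exp\Big(-\frac{Nx^2/2}{v+Rx/3}\Big).
\]
\end{lemma}

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

The case $k=0$ is trivial, so let $k\ge1$.

\paragraph{A factorization with one small side.} On the row space of $\bDelta$, define $d(\bv)\coloneqq\EE\psi(\bv^{\top}\bb)$ and
\[
\mathcal V\coloneqq\{\bv:\ d(\bv)\le\lambda,\ \|\bv\|\le\|\bDelta\|_{\op}\}.
\]
This set is compact and contains a neighborhood of the origin in the row space. Choose $\bv_1,\dots,\bv_k\in\mathcal V$ spanning a parallelepiped of maximal volume. They form a basis, and by Cramer's rule every element of $\mathcal V$ has coordinates in $[-1,1]$ in this basis. Let $\bV\coloneqq[\bv_1,\dots,\bv_k]$ and write $\bDelta=\bP\bV^{\top}$. The columns of $\bP$ form a basis of the column space of $\bDelta$, and for any $\bu\in\RR^n$ the coordinate vector of $\bDelta^{\top}\bu$ is $\bP^{\top}\bu$.

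For a unit vector $\bu$, condition \eqref{eq:diffuse2} gives $\sqrt\tau\bDelta^{\top}\bu\in\mathcal V$. Hence each column of $\sqrt\tau\bP$ has norm at most one, and $\tau\|\bP\|_{\fro}^2\le k$.

Let $\bx\coloneqq\bP^{\top}\ba$. If $d(\bDelta^{\top}\ba)\le\lambda$, then $\bDelta^{\top}\ba\in\mathcal V$ and so $\|\bx\|^2\le k$. By independence, $d(\bDelta^{\top}\ba)=\EE[\psi(\ba^{\top}\bDelta\bb)\mid\ba]$. Summing \eqref{eq:diffuse1} over the columns of $\bP$, we obtain
\[
\EE\|\bx\|^2\le k+\frac1\lambda\EE\big[d(\bDelta^{\top}\ba)\|\bx\|^2\big]\le k+\frac12\big(\EE\|\bx\|^2+k\big).
\]
The left side is finite because $\ba$ is bounded. Thus $\EE\|\bx\|^2\le3k$, which proves the claim about $\bP$.

By symmetry, $\bDelta=\bU\bQ^{\top}$, where every column $\bu_i$ of $\bU$ obeys $\EE\psi(\bu_i^{\top}\ba)\le\lambda$, and where $\tau\|\bQ\|_{\fro}^2\le k$ and $\bz\coloneqq\bQ^{\top}\bb$ obeys $\EE\|\bz\|^2\le3k$.

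\paragraph{Combining the two factorizations.} The columns of $\bP$ and $\bQ$ are bases of the column and row spaces, so $\bDelta=\bP\bN\bQ^{\top}$ for some $\bN\in\RR^{k\times k}$. It follows that $\bV^{\top}=\bN\bQ^{\top}$ and $\bU=\bP\bN$. Define
\[
u\coloneqq\|\bN^{\top}\bx\|=\|\bU^{\top}\ba\|,\qquad v\coloneqq\|\bN\bz\|=\|\bV^{\top}\bb\|.
\]
Subadditivity gives $\EE\psi(u)\le k\lambda$ and $\EE\psi(v)\le k\lambda$. In particular,
\begin{align}
\PP(u>1),\quad\PP(v>1),\quad\EE[u\one\{u\le1\}],\quad\EE[v\one\{v\le1\}]\quad\text{are all at most }k\lambda. \label{eq:uv}
\end{align}
Split the singular value decomposition of $\bN$ as $\bN_{\circ}+\bN_{\bullet}$, where $\bN_{\bullet}$ carries the singular values larger than $h$. Then $\|\bN_{\bullet}^{\top}\bx\|\le u$, $\|\bN_{\bullet}\bz\|\le v$ and $\|\bN_{\bullet}^{\dagger}\|_{\op}\le1/h$. Using $\bN_{\bullet}=\bN_{\bullet}\bN_{\bullet}^{\dagger}\bN_{\bullet}$ for the first of the three bounds, we get
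\[
\big|\ba^{\top}(\bDelta-\bP\bN_{\circ}\bQ^{\top})\bb\big|=|\bx^{\top}\bN_{\bullet}\bz|\le\min\big\{uv/h,\ \|\bx\|\,v,\ u\,\|\bz\|\big\}.
\]
Let $\cC\coloneqq\{u>1,\ v>1\}$. The pair $(\bx,u)$ is independent of $(\bz,v)$, so \eqref{eq:uv} gives $\PP(\cC)\le k^2\lambda^2$. On $\{u\le1,v\le1\}$ the first bound contributes at most $k^2\lambda^2/h$ to the expectation. On $\{u>1,v\le1\}$ the second bound contributes at most
\[
\EE\big[\|\bx\|\one\{u>1\}\big]\cdot k\lambda\le\sqrt{3k\cdot k\lambda}\cdot k\lambda\le2k^2\lambda^{3/2}.
\]
The third bound gives the same on $\{u\le1,v>1\}$. Adding the three contributions completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove the theorem with at most $\alpha^{-61}$ batches, hence at most $n\alpha^{-123}$ measurements, and with $\sigma_w\le\alpha^{11}\epsilon$. This implies the stated form. Throughout, $c_0$ is small enough for the numerical inequalities below. In particular $\alpha\le\gamma/(512r)$, and both $\alpha\ell$ and $\alpha/\delta$ are at most $c_0$. Expectations refer to a fresh measurement, with the past of the algorithm held fixed.

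In stage $t$, put $\bDelta\coloneqq(\Xs-\bX_t)/\sigma$ and $\xi\coloneqq s/\sigma$. Since $2^t\le4/(\delta\epsilon)$ for $t<T$, we have
\begin{align}
e=\ba^{\top}\bDelta\bb+\xi+w/\sigma,\qquad|w/\sigma|\le\omega\coloneqq\theta\alpha^{10}. \label{eq:residual}
\end{align}
We show by induction that at the start of stage $t$ the matrix $\bX_t$ has rank at most $r$, and
\begin{gather}
\EE\,\psi(\oa^{\top}\bDelta\ob)\le\theta,\label{eq:I1}\\
\|\bX_t^{\top}\ba\|\le G_t\ \text{ on }\cK_1,\qquad\|\bX_t\bb\|\le G_t\ \text{ on }\cK_2.\label{eq:I2}
\end{gather}
Both properties survive trimming. They hold at $t=0$ because $|\oa^{\top}\Xs\ob|\le1$ and $\sigma=1/\theta$.

\subsection{Trimmed mass and sampling errors}

\paragraph{Trimmed mass.} We will check that each trim removes probability at most $\alpha$. The whole run has $O(r\ell^3L^2)$ trims, and $L\le\log_2(2/c_0)+6\ell$. By \eqref{eq:alpha}, they remove at most $\delta/4$ in total. Together with \eqref{eq:crude}, this gives at all times
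\begin{align}
\EE\one_{\cK}\ge1-\delta/2\ge3/4. \label{eq:mass}
\end{align}

\paragraph{Sampling errors.} Call a batch \emph{accurate} if the following hold for the averages computed from it.
\begin{itemize}
\item The scalar averages defining $\widehat\beta$ are within $\theta$ of their means.
\item The matrix averages are within $\theta$ of their means in spectral norm. In Step~1(c) this refers to the whitened average $\hE[\ta\ta^{\top}]$.
\item In Step~4, $\EE_{\ba}|\widehat H(\ba)-\EE_{\bb}H(\ba,\ob)|\le\theta/32$, and likewise on the other side.
\end{itemize}
Let $\bGamma_1\coloneqq\EE[\oa\oa^{\top}]+\tau\bI$, which decreases under trimming. If its batch is accurate, the update in Step~1(c) gives
\begin{align}
\bGamma_1\preceq\bSigma_1^{\mathrm{new}}\preceq\bGamma_1+2\theta\bSigma_1. \label{eq:sandwich}
\end{align}
Also $\bGamma_1\preceq2\bI$ at the start of a stage. So, as long as all batches are accurate,
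\begin{align}
\tau\bI\preceq\bGamma_1\preceq\bSigma_1,\qquad\EE[\ta\ta^{\top}]\preceq\bI,\qquad\bSigma_1^{\mathrm{new}}\preceq(1+2\theta)\bSigma_1, \label{eq:white}
\end{align}
and likewise for $\bb$. By Markov's inequality, Step~1(a) removes at most $\alpha$. By independence, we also have
\begin{align}
\EE(\ta^{\top}\bW\tb)^2\le\|\bW\|_{\fro}^2\qquad\text{for all }\bW. \label{eq:L2}
\end{align}

Each matrix summand is $\ta\ta^{\top}$, $\tb\tb^{\top}$ or $\ta\tb^{\top}$ times a scalar in $[-1,1]$, and it is formed when $\|\ta\|^2,\|\tb\|^2\le n/\alpha$. By \eqref{eq:white}, Lemma~\ref{lem:bernstein} applies with $v=n/\alpha$ and $R=2n/\alpha$. As $N=n/(\alpha\theta)^2$, the average fails to be accurate with probability at most $2n\exp(-1/(4\alpha))\le\alpha^{63}$. Hoeffding's inequality gives the same bound for the scalar averages. The error in Step~4 has mean at most $1/(2\sqrt N)\le\theta/64$ and changes by at most $1/N$ when one sample changes, so the bounded differences inequality gives the same bound there.

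There are at most $2T\theta^{-2}\le\alpha^{-61}$ batches, each used for at most two averages. Hence the probability that some batch is the first inaccurate one is at most $\alpha$. In what follows, each argument uses only the accuracy of the batches drawn so far.

\subsection{Step 1 makes the error diffuse}

\paragraph{The filter.} Let $\beta\coloneqq\EE\psi(\xi)$, and let $\varphi$ be as in Lemma~\ref{lem:outlier}. Since $\xi$ is independent of $(\ba,\bb)$, \eqref{eq:residual} gives
\begin{align}
\big|\EE[\psi(e)\mid\ba,\bb]-\beta-\varphi(\ba^{\top}\bDelta\bb)\big|\le\omega\le\theta. \label{eq:conditional}
\end{align}
By \eqref{eq:I1}, $|\EE[\one_{\cK}\psi(e)]-\beta\,\EE\one_{\cK}|\le2\theta$. With \eqref{eq:mass}, this yields $|\widehat\beta-\beta|\le4\theta/(3/4-\theta)\le6\theta$.

Fix a round and one repetition of (b) within it. Let
\[
\bM\coloneqq\EE\big[\varphi(\oa^{\top}\bDelta\ob)\,\ta\ta^{\top}\big]\succeq0,
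\]
and let $\bM'\preceq\bM$ be the same matrix after both sets have been trimmed. The sampling error, \eqref{eq:conditional} and the error of $\widehat\beta$ add up to at most $8\theta$ in spectral norm. Hence $\bM\preceq\widehat{\bM}\preceq\bM+16\theta\bI$. In particular $\widehat{\bM}\succeq0$, so by \eqref{eq:white} and Markov's inequality the trim removes at most $\alpha$. Lemma~\ref{lem:trace}, the test in (b) and \eqref{eq:I1} give
\[
\|\bM'\|_{\ell}^{\ell}\le\tr(\bM'\widehat{\bM}^{\ell-1})\le\frac\theta\alpha\tr(\widehat{\bM}^{\ell-1})\le\frac{2\theta}\alpha\|\widehat{\bM}\|_{\ell}^{\ell-1}\le\frac{2\theta}{\alpha}\big(\|\bM\|_{\ell}+32\theta\big)^{\ell-1}.
\]
The last two steps use H\"older's inequality, the triangle inequality and $n^{1/\ell}\le2$. If $\|\bM\|_{\ell}\ge8\theta/\alpha$, the right side is at most $\frac14(1+4\alpha)^{\ell}\|\bM\|_{\ell}^{\ell}\le\frac12\|\bM\|_{\ell}^{\ell}$.

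Within a round, $\|\bM\|_{\ell}$ starts at a value at most $2$ and never increases. After $30\ell L=\ell\log_2(1/\theta)$ repetitions it is therefore at most $8\theta/\alpha$. Since $\varphi\ge\gamma\psi$, at the end of (b) in every round we have
\begin{align}
\EE\big[\psi(\oa^{\top}\bDelta\ob)\,\oa\oa^{\top}\big]\preceq\frac{8\theta}{\gamma\alpha}\bSigma_1,\qquad
\EE\big[\psi(\oa^{\top}\bDelta\ob)\,\ob\ob^{\top}\big]\preceq\frac{8\theta}{\gamma\alpha}\bSigma_2. \label{eq:filtered}
\end{align}

\paragraph{A stable round.} Let $k\le2r$ be the rank of $\bDelta$, and let $\bU\in\RR^{n\times k}$ be an orthonormal basis of its column space. Call a round \emph{stable on the left} if $\bU^{\top}\bSigma_1\bU\preceq4\,\bU^{\top}\bGamma_1\bU$ at the end of (b). Define stability on the right in the same way.

The quantity $\det(\bU^{\top}\bSigma_1\bU)$ starts at $2^k$ and stays at least $\tau^k$. By \eqref{eq:sandwich} and \eqref{eq:white}, each round multiplies it by at most $(1+2\theta)^k$. In a round that is unstable on the left, one generalized eigenvalue of $\bU^{\top}\bGamma_1\bU$ relative to $\bU^{\top}\bSigma_1\bU$ is below $1/4$, so the factor is at most $\frac12(1+2\theta)^k$. Now $\log_2(2/\tau)\le40TL$ and $(1+2\theta)^{2r\cdot200rTL}\le2$. So at most $80rTL+1$ rounds are unstable on the left, and the same holds on the right. Hence one of the $200rTL$ rounds is stable on both sides.

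At the end of (b) in that round, \eqref{eq:filtered} gives \eqref{eq:diffuse1} on both sides for $(\oa,\ob)$, with $\lambda\coloneqq64\theta/(\gamma\alpha)$. By \eqref{eq:I2},
\[
\sqrt\tau\,\|\bDelta\ob\|\le\sqrt\tau\cdot2G_t/\sigma=\theta\le\lambda,
\]
and likewise for $\bDelta^{\top}\oa$. Thus $\bDelta$ is $(\lambda,\tau)$-diffuse.

\paragraph{A comparison matrix.} Apply Proposition~\ref{prop:structure} in the stable round with $h\coloneqq\theta\alpha^{-14}=\alpha^{16}$, and let $\bDelta_{\circ}\coloneqq\bP\bN_{\circ}\bQ^{\top}$. Since $k\lambda\le\theta\alpha^{-2}$ and $\theta=\alpha^{30}$,
\begin{align}
\PP(\cC)\le\theta^2\alpha^{-4},\qquad\EE\big[|\oa^{\top}(\bDelta-\bDelta_{\circ})\ob|\,\one_{\cC^c}\big]\le\theta\alpha^{10}+4\sqrt k\,\theta\alpha^{12}\le2\theta\alpha^{10}. \label{eq:comparison}
\end{align}
These bounds survive later trimming, with the same event $\cC$. By \eqref{eq:white}, the final $\bSigma_1$ is at most twice its value in the stable round. The columns of $\bP$ lie in the column space of $\bDelta$ (see Appendix~\ref{app:structure}), so stability gives $\|\bSigma_1^{1/2}\bP\|_{\fro}^2\le2\cdot4\cdot4k$. The same holds for $\bSigma_2$ and $\bQ$. With the final preconditioners, we conclude that
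\begin{align}
\bZ_{\circ}\coloneqq\bSigma_1^{1/2}\bDelta_{\circ}\bSigma_2^{1/2}\quad\text{obeys}\quad\|\bZ_{\circ}\|_*\le32kh\le\rho. \label{eq:feasible}
\end{align}
The algorithm does not need to know which round was stable.

\subsection{Step 2 reduces the error}

The function $F(\bW)\coloneqq\EE[|\ta^{\top}\bW\tb-e|-|e|]$ is finite and convex. The average $\widehat{\bS}_j$ in \eqref{eq:update} has mean $\bS_j\in\partial F(\bZ_j)$, and $\|\bS_j\|_{\fro}\le1$ by \eqref{eq:L2}. Since $\bZ_{\circ}$ is feasible, the optimality condition of the projection gives
\[
2\eta\langle\widehat{\bS}_j,\bZ_{j+1}-\bZ_{\circ}\rangle\le\|\bZ_j-\bZ_{\circ}\|_{\fro}^2-\|\bZ_{j+1}-\bZ_{\circ}\|_{\fro}^2-\|\bZ_j-\bZ_{j+1}\|_{\fro}^2.
\]
Moreover, $\|\widehat{\bS}_j-\bS_j\|_{\op}\le\theta$ and $\|\bZ_{j+1}-\bZ_{\circ}\|_*\le2\rho$. Therefore
\begin{align*}
F(\bZ_j)-F(\bZ_{\circ})&\le\langle\widehat{\bS}_j,\bZ_{j+1}-\bZ_{\circ}\rangle+2\rho\theta+\|\bZ_j-\bZ_{j+1}\|_{\fro}\\
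&\le\frac{\|\bZ_j-\bZ_{\circ}\|_{\fro}^2-\|\bZ_{j+1}-\bZ_{\circ}\|_{\fro}^2}{2\eta}+2\rho\theta+\frac\eta2.
\end{align*}
Averaging over the $\theta^{-2}$ steps and using convexity, we get $F(\bZ)-F(\bZ_{\circ})\le3\rho\theta$.

Write $z\coloneqq\ta^{\top}\bZ\tb$, $z_{\circ}\coloneqq\oa^{\top}\bDelta_{\circ}\ob$ and $z_{\star}\coloneqq\oa^{\top}\bDelta\ob$. All three vanish when $\one_{\cK}=0$. By \eqref{eq:residual} and Lemma~\ref{lem:outlier},
\begin{align*}
F(\bZ)-F(\bZ_{\circ})+2\omega&\ge\EE\big[g(z-z_{\star})-g(z_{\circ}-z_{\star})\big]\\
&\ge\gamma\,\EE\big[|z-z_{\star}|\one_{\cC^c}\big]-\EE\big[|z_{\circ}-z_{\star}|\one_{\cC^c}\big]-\EE\big[|z-z_{\circ}|\one_{\cC}\big].
\end{align*}
On $\cC$ we used only that $g$ is $1$-Lipschitz, so the size of $z_{\star}$ there is irrelevant. By Cauchy--Schwarz, \eqref{eq:L2} and \eqref{eq:comparison}, the last expectation is at most $2\rho\cdot\theta\alpha^{-2}$. Hence
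\[
\gamma\,\EE\big[|z-z_{\star}|\one_{\cC^c}\big]\le\theta\big(3\alpha^{15}+2\alpha^{10}+2\alpha^{10}+2\alpha^{13}\big)\le5\theta\alpha^{10}.
\]
Let $\bE\coloneqq(\bY-\Xs)/\sigma$, so that $\oa^{\top}\bE\ob=z-z_{\star}$. Bounding $\psi$ by one on $\cC$, we reach
\begin{align}
\EE\,\psi(\oa^{\top}\bE\ob)\le5\theta\alpha^{10}/\gamma+\theta^2\alpha^{-4}\le\theta\alpha^9. \label{eq:gain}
\end{align}

We also need a bound on the size of $\bY$. By \eqref{eq:I2} and \eqref{eq:white}, $\|\bY\ob\|\le G_t+\sigma\tau^{-1/2}\|\bZ\tb\|$ and $\EE\|\bZ\tb\|^2\le\rho^2$. Since $\sigma\tau^{-1/2}=2G_t/\theta$, and by symmetry,
\begin{align}
\max\big\{\EE\|\bY\ob\|^2,\ \EE\|\bY^{\top}\oa\|^2\big\}\le9G_t^2\alpha^{-30}. \label{eq:size}
\end{align}

\subsection{Step 3 restores the rank}

Let $\varrho\coloneqq\theta/200$. Call $\ba\in\cK_1$ \emph{good} if
\[
\Xs^{\top}\ba=\Xs^{\top}\bA\bp\ \text{ for some }\|\bp\|\le1,\qquad\text{and}\qquad\|\bB^{\top}\bE^{\top}\ba\|\le\varrho.
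\]
Define good vectors $\bb\in\cK_2$ symmetrically, and call the other elements of $\cK_1$ and $\cK_2$ \emph{bad}. We claim that the following hold with probability at least $1-5\alpha$ over $\bA$ and $\bB$.
\begin{enumerate}[label=(\roman*)]
\item $\|\bA^{\top}\bE\bB\|_{\op}\le\varrho$.
\item On each side, the bad vectors have probability at most $\alpha/32$.
\item $\|\bY\bB\|_{\fro}$ and $\|\bY^{\top}\bA\|_{\fro}$ are at most $3G_t\alpha^{-17}$.
\end{enumerate}
Indeed, if a vector or matrix has norm above $\varrho$, then the values of $\psi$ at its entries sum to at least $\varrho$. Every pair $(\oa_i,\ob_j)$ has the law of $(\oa,\ob)$. So by \eqref{eq:gain}, (i) fails with probability at most $q^2\theta\alpha^9/\varrho=200\alpha^3\le\alpha$. By the same reasoning and Lemma~\ref{lem:exchange}, the expected probability of the bad vectors on one side is at most $2r/q+q\theta\alpha^9/\varrho\le3r\alpha^3\le\alpha^2/32$. Markov's inequality shows that each half of (ii) fails with probability at most $\alpha$. With \eqref{eq:size}, it shows the same for each half of (iii).

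Assume (i)--(iii). The matrix $\bC_{\star}\coloneqq\bA^{\top}\Xs\bB$ has rank at most $r$, and $\|\bC-\bC_{\star}\|_{\op}\le\sigma\varrho$. By Weyl's inequality $\bC_+$ has rank at most $r$, and so does $\bX_{t+1}$.

Let $\ba,\bb$ be good, with coefficient vectors $\bp,\bp'$. Then $\ba^{\top}\Xs\bb=\bp^{\top}\bC_{\star}\bp'$. Moreover,
\[
\bB^{\top}\bY^{\top}\ba=\bC^{\top}\bp+\bff,\qquad\bA^{\top}\bY\bb=\bC\bp'+\bff',\qquad\|\bff\|,\|\bff'\|\le2\sigma\varrho.
\]
Since $\bC\bC_+^{\dagger}\bC=\bC_+$, expanding the product gives
\[
\ba^{\top}\bX_{t+1}\bb=\bp^{\top}\bC_+\bp'+\bff^{\top}\bC_+^{\dagger}\bC\bp'+\bp^{\top}\bC\bC_+^{\dagger}\bff'+\bff^{\top}\bC_+^{\dagger}\bff'.
\]
Here $\bC_+^{\dagger}\bC$ and $\bC\bC_+^{\dagger}$ are orthogonal projections, $\|\bC_+^{\dagger}\|_{\op}\le1/(\sigma\varrho)$, and $\|\bC_+-\bC_{\star}\|_{\op}\le2\sigma\varrho$. It follows that
\begin{align}
|\ba^{\top}(\bX_{t+1}-\Xs)\bb|\le(2+2+2+4)\sigma\varrho=\sigma\theta/20\qquad\text{for good }\ba,\bb. \label{eq:skeleton}
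\end{align}
In addition, $\|\bX_{t+1}\bb\|\le\|\bY\bB\|_{\op}\|\bC_+^{\dagger}(\bC\bp'+\bff')\|\le9G_t\alpha^{-17}\le G_{t+1}$, and likewise for $\ba$. So the trim in Step~3 removes only bad vectors, of probability at most $\alpha$, and it establishes \eqref{eq:I2} for $t+1$.

\subsection{Step 4 closes the induction}

We show that if $\EE H(\oa,\ob)\le\nu$ before the trim at level $\nu\ge\theta/2$, then $\EE H(\oa,\ob)\le\nu/2$ after it. The hypothesis is trivial for $\nu=1$.

By accuracy, $\EE[\widehat H(\ba)\one\{\ba\in\cK_1\}]\le\nu+\theta/32\le2\nu$, so the trim removes at most $\alpha$. We now split the pairs that remain. By \eqref{eq:gain} and \eqref{eq:skeleton}, pairs of good vectors contribute at most $\theta\alpha^9+\theta/20\le\theta/16$. By (ii) and accuracy, pairs in which $\ba$ is bad and has passed the test contribute at most
\[
\frac{\alpha}{32}\cdot\frac{2\nu}\alpha+\frac\theta{32}.
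\]
The same holds for bad $\bb$. The total is at most $\theta/8+\nu/8\le\nu/2$, as claimed.

After the last level, $\EE H(\oa,\ob)\le\theta/4$. With \eqref{eq:gain} and subadditivity, this gives
\[
\EE\,\psi\Big(\frac{\oa^{\top}(\Xs-\bX_{t+1})\ob}{\sigma/2}\Big)\le2\Big(\frac\theta4+\theta\alpha^9\Big)\le\theta,
\]
which is \eqref{eq:I1} for $t+1$.

\subsection{Conclusion}

The induction reaches $t=T$ with probability at least $1-\alpha-5T\alpha\ge1-\delta$. By \eqref{eq:mass}, \eqref{eq:I1} with $\sigma=2^{-T}/\theta$, and Markov's inequality,
\[
\PP\big(|\ba^{\top}(\bX_T-\Xs)\bb|>\epsilon\big)\le\frac\delta2+\frac{\theta}{\psi(2^T\theta\epsilon)}=\frac\delta2+\max\Big\{\theta,\frac{2^{-T}}\epsilon\Big\}\le\delta.
\]
Finally, each of the $\poly(1/\alpha)$ tests is a quadratic inequality or an average of $N$ capped linear functions, and $\mathcal P$ is computed from one singular value decomposition. This gives the stated operation count. \qed

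\section{Proofs of Corollaries~\ref{cor:full} and~\ref{cor:exact}}\label{app:corollaries}

\paragraph{Corollary~\ref{cor:full}.} The matrix $\bM\coloneqq\widehat{\bX}-\Xs$ has rank at most $2r$. If $R_1R_2\|\bM\|_{\fro}>\epsilon D$, then \eqref{eq:smallball} gives $\PP(|\ba^{\top}\bM\bb|>\varsigma\epsilon D)>\delta$, contradicting \eqref{eq:main}.

For the second claim, let $\bM\ne\bm0$. Then $\bM\bb\ne\bm0$ almost surely, and by independence $\ba^{\top}\bM\bb\neq0$ almost surely. By Fatou's lemma, the sets $\{\bM:\PP(|\ba^{\top}\bM\bb|>\varsigma R_1R_2)>\delta\}$ are open. They increase as $\varsigma\downarrow0$ and cover the compact sphere $\{\|\bM\|_{\fro}=1\}$, so one of them contains it. \qed

\paragraph{Corollary~\ref{cor:exact}.} The bounds \eqref{eq:crude} hold with $R_1=R_2=2^B\sqrt n$ and $D=2^{3B}n^2$. Apply Theorem~\ref{thm:main} with $\epsilon=1/(3D)$. Since $\ba^{\top}\Xs\bb$ is an integer, an error of at most $1/3$ is removed by rounding. \qed

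\end{document}
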